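\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\hPi}{\widehat{\Pi}}
\newcommand{\tPi}{\widetilde{\Pi}}
\newcommand{\Ybar}{\overline{Y}}
\newcommand{\ece}[1]{\ell_{#1}\text{-}\mathrm{ECE}}

\begin{document}

\title{A short proof of distribution-free calibration for\\ histogram binning, by reduction to fixed bins}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of \citet{gr21} that histogram binning is calibrated even when one sample both places the bins and estimates their biases. The original proof computes conditional densities of order statistics and invokes their Markov property. Ours needs neither. With $B$ bins, consider every way of setting aside $B-1$ sample points as bin boundaries. Each is an ordinary sample split, and exactly one of them produces the bin counts that histogram binning prescribes. Hence any bound that holds for fixed bins, given the counts, holds for histogram binning with no loss, and Hoeffding's inequality finishes the proof. We recover the conditional, marginal and expected calibration error guarantees of Gupta and Ramdas with their constants.
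\end{abstract}

\tableofcontents

\section{Introduction}

A probabilistic classifier is calibrated if, among the cases where it reports probability $r$, the positive label occurs with frequency $r$ \citep{dawid82}. Accurate classifiers often lack this property, and a common remedy is to adjust their outputs after training, using a separate calibration sample.

We adopt the framework of \citet{gr21}. A measurable scoring function $g:\mathcal X\to[0,1]$ is fixed in advance. The calibration data $\Dcal_n=\{(X_i,Y_i)\}_{i\in[n]}$ and a test point $(X,Y)$ are i.i.d.\ from an unknown distribution $P$ on $\mathcal X\times[0,1]$; binary labels are the main case. A calibrator turns $(g,\Dcal_n)$ into a new predictor $h$. In expressions such as $\E[Y\mid h(X)]$, the function $h$ is held fixed and only the test point is random. There are three standard ways to ask that $\E[Y\mid h(X)]$ be close to $h(X)$.

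\begin{definition}[Marginal calibration]
A calibrator is $(\varepsilon,\alpha)$-marginally calibrated if
\[
\Pr\big(|\E[Y\mid h(X)]-h(X)|\le\varepsilon\big)\ge1-\alpha,
\]
where both $\Dcal_n$ and $X$ are random.
\end{definition}

\begin{definition}[Conditional calibration]
A calibrator is $(\varepsilon,\alpha)$-conditionally calibrated if, with probability at least $1-\alpha$ over $\Dcal_n$,
\begin{equation}\label{eq:conditional}
|\E[Y\mid h(X)=r]-r|\le\varepsilon\quad\text{for all }r\in\mathrm{Range}(h).
\end{equation}
\end{definition}

\begin{definition}[Expected calibration error]
For $p\in[1,\infty)$, let
\[
\ece{p}(h)=\big(\E_X|\E[Y\mid h(X)]-h(X)|^p\big)^{1/p}.
\]
\end{definition}

Since $\ece{p}(h)$ is an $L^p$ norm on a probability space, it is nondecreasing in $p$, and it is at most $\varepsilon$ whenever \eqref{eq:conditional} holds. Each guarantee below holds for all $g$ and $P$ that meet its stated hypotheses.

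\subsection{Prior work on binning}

Histogram binning \citep{ze01} cuts $[0,1]$ at empirical quantiles of the scores $g(X_i)$ and predicts the average label in each bin. \citet{kumar19} and \citet{gpr20} analyzed variants that choose the bins on a separate part of the data. The bins can then be treated as fixed, and one conditions on which points fall in which bin before applying a concentration inequality. We use this fixed-bin argument unchanged.

\citet{gr21} removed the split. They call the method UMD, for Uniform-Mass-Double-dipping, and their proof has four steps.
\begin{enumerate}
\item A textbook formula for the density of all order statistics given one of them \citep{ahsanullah13} is applied twice, to find the density of those lying between two given ones.
\item The result is matched with the density of an ordered sample from a truncated distribution, and the ordering is then undone.
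\item The Markov property of order statistics \citep{arnold08} extends the conditioning to all bin boundaries.
\item Conditional independence is passed from scores to labels, and Hoeffding's inequality is applied.
\end{enumerate}
We know of no later simplification. \citet[Lemma~4]{sun23} give a bin-wise bound of the same kind, also for absolutely continuous scores, and \citet{viti26} return to sample splitting in an extension to image segmentation. \citet{rossellini26} handle the data-dependent bins of isotonic regression by concentration over all intervals at once. That approach introduces a $\log n$, so it does not recover the theorem considered here.

The conditional independence in steps 1--4 is also familiar in nonparametric classification. \citet{kaufmann92} prove it for nearest neighbors. \citet{biau13} and \citet{chaudhuri14} use it as a known fact for median splits and nearest neighbors, respectively, the latter together with Hoeffding's inequality. Quoting such a fact would shorten the analysis of UMD only by moving its main step elsewhere.

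\subsection{Our contribution}

We replace steps 1--3, and the passage from scores to labels, by a single observation:
\begin{quote}
\emph{A set of $B-1$ sample points is the set of UMD boundaries if and only if the other points fall into the resulting $B$ bins in the prescribed numbers.}
\end{quote}
The fixed-bin argument conditions on these numbers anyway, so double dipping costs nothing. The proof consists of counting ranks, summing over a finite partition of the sample space, and applying Hoeffding's inequality, which is the only result we quote. It never computes the distribution of an order statistic, conditions on one, or mentions a density. In particular, the scores need only be free of atoms.

The guarantees themselves are due to Gupta and Ramdas; our contribution is the proof. Its main device also has precedents. Partitioning the sample space according to which points determine the output is how exact bounds are obtained in scenario optimization and sample compression \citep{campi08,margellos15}. Choosing some points and counting the others between them underlies the classical multinomial derivation of order statistic densities \citep{arnold08}. Here no term of the sum has to be evaluated: we only need the probabilities of the parts to add up to one.

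\textbf{Organization.} Section~\ref{sec:two} explains the idea with two bins. Section~\ref{sec:analysis} states the key lemma and the guarantees. Complete proofs are in Appendix~\ref{app:proofs}; the main result, Theorem~\ref{thm:main}, needs only \ref{app:lemma} and \ref{app:main}.

\section{Double dipping is sample splitting in disguise}\label{sec:two}

Suppose that there are $n=2k+1$ points with distinct scores, and two bins. UMD cuts at the median score and averages the $k$ labels on each side.

For each $j\in[n]$, consider instead the method that cuts at $g(X_j)$ and averages the labels of the other $2k$ points on each side. This is a true sample split, whose first part is the single point $j$. Let $C_j$ be the event that $k$ points land on each side, and let $F_j$ be the event that one of the two averages misses its population value by more than $\varepsilon$. Given the cut and the side on which each point lands, the $2k$ labels are independent with the correct means. Hoeffding's inequality therefore gives
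\[
\Pr(F_j\cap C_j)\le4e^{-2k\varepsilon^2}\Pr(C_j).
\]
But $C_j$ just says that point $j$ is the median. So exactly one $C_j$ occurs, and on $C_j$ the $j$th method is UMD. Summing over $j$ shows that UMD fails with probability at most $4e^{-2k\varepsilon^2}$.

For $B$ bins, the single index $j$ becomes a set of $B-1$ indices.

\section{Distribution-free analysis by reduction to fixed bins}\label{sec:analysis}

Write $S=g(X)$ and $S_i=g(X_i)$. A \emph{cut vector} $t=(t_1\le\dots\le t_{B-1})\in[0,1]^{B-1}$ defines the bins
\[
I_b(t)=[t_{b-1},t_b)\quad(b<B),\qquad I_B(t)=[t_{B-1},1],
\]
where $t_0=0$. Their masses and biases are
\[
w_b(t)=\Pr(S\in I_b(t)),\qquad \Pi_b(t)=\E[Y\mid S\in I_b(t)],
\]
with $\Pi_b(t)=0$ if $w_b(t)=0$.

Assume throughout that $n\ge2B$. The boundary ranks and bin counts of UMD are
\[
A_b=\lceil b(n+1)/B\rceil\quad(0\le b\le B),\qquad m_b=A_b-A_{b-1}-1\quad(b\in[B]).
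\]
The counts add up to $N:=n-B+1$. Since $\lceil x+y\rceil\ge\lceil x\rceil+\lfloor y\rfloor$, they satisfy
\[
m_b\ge m:=\lfloor n/B\rfloor-1\ge1.
\]

\begin{algo}[UMD; \citealp{gr21}, Algorithm~1]
Sort the pairs $(S_i,Y_i)$ by score, and write $(S_{(j)},Y_{(j)})$ for the pair of rank $j$. Set
\[
T=\big(S_{(A_1)},\dots,S_{(A_{B-1})}\big),\qquad
\hPi_b=\frac1{m_b}\sum_{A_{b-1}<j<A_b}Y_{(j)},
\]
and predict $h(x)=\hPi_b$ when $g(x)\in I_b(T)$.\footnote{Gupta and Ramdas leave the last bin open at $1$. When $S$ has no atoms, this affects $h$ only on a null set.}
\end{algo}

\subsection{Key lemma on fixed bins}

Let $(S'_i,Y'_i)_{i\in[N]}$ be i.i.d.\ copies of $(S,Y)$, and let $t$ be a nonrandom cut vector. Let $C(t)$ be the event that, for every $b$, exactly $m_b$ of the scores $S'_i$ lie in $I_b(t)$. Let $\Ybar_b(t)$ be the average of the labels $Y_i'$ in bin $b$ (zero if there are none), and put $\Ybar(t)=(\Ybar_b(t))_{b\in[B]}$.

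The lemma says that a bound for fixed bins, given their counts, is also a bound for UMD.

\begin{lemma}\label{lem:key}
Suppose $S$ has no atoms. Let $\varphi$ be a bounded measurable function and $c$ a constant such that
\[
\E\big[\varphi(t,\Ybar(t))\mid C(t)\big]\le c
\]
for every nonrandom cut vector $t$ with $\Pr(C(t))>0$. Then $\E[\varphi(T,\hPi)]\le c$.
\end{lemma}

\subsection{Main results}

An absolutely continuous distribution has no atoms, so the following statement contains Theorem~3 of \citet{gr21}.

\begin{theorem}\label{thm:main}
Let $g(X)$ have no atoms, and let $n\ge2B$ and $\alpha\in(0,1)$. Then UMD is $(\varepsilon,\alpha)$-conditionally calibrated with
\begin{equation}\label{eq:eps}
\varepsilon=\sqrt{\frac{\log(2B/\alpha)}{2(\lfloor n/B\rfloor-1)}}.
\end{equation}
Moreover, with probability at least $1-\alpha$, $\ece{p}(h)\le\varepsilon$ for all $p\in[1,\infty)$.
\end{theorem}

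The proof takes $\varphi$ in Lemma~\ref{lem:key} to be the indicator that some bin is badly estimated.

The version of \citet{ze01} also includes the boundary label $Y_{(A_b)}$ in the average for each bin $b<B$. As in Corollary~1 of \citet{gr21}, one extra label changes little.

\begin{corollary}\label{cor:original}
Under the same hypotheses, both conclusions of Theorem~\ref{thm:main} hold for the version of Zadrozny and Elkan, with $\varepsilon+1/\lfloor n/B\rfloor$ in place of $\varepsilon$.
\end{corollary}

To allow atoms, and to improve the marginal guarantee, Gupta and Ramdas perturb both the scores and the outputs.

\begin{algo}[Randomized UMD; \citealp{gr21}, Algorithm~2]
Fix $\delta>0$. Append an independent $U\sim\mathrm{Unif}[0,1]$ to the features of each calibration and test point, and run UMD with the score $(g(X)+\delta U)/(1+\delta)$. In bin $b$, predict $\tPi_b=(\hPi_b+\delta V_b)/(1+\delta)$, where $V_1,\dots,V_B$ are further independent $\mathrm{Unif}[0,1]$ variables.
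\end{algo}

Probabilities over $\Dcal_n$ now include the randomization used to build $h$. Two more choices of $\varphi$ give Theorem~4 of \citet{gr21}.

\begin{theorem}\label{thm:random}
Let $g$ and $P$ be arbitrary, let $n\ge2B$ and $\alpha\in(0,1)$, and put
\[
\varepsilon_1=\sqrt{\frac{\log(2/\alpha)}{2(\lfloor n/B\rfloor-1)}}+\delta,\qquad
\varepsilon_2=\sqrt{\frac{\log(2B/\alpha)}{2(\lfloor n/B\rfloor-1)}}+\delta.
\]
Randomized UMD is $(\varepsilon_1,\alpha)$-marginally and $(\varepsilon_2,\alpha)$-conditionally calibrated. With probability at least $1-\alpha$, $\ece{p}(h)\le\varepsilon_2$ for all $p\in[1,\infty)$. Finally, $\E[\ece{p}(h)]\le\sqrt{B/(2n)}+\delta$ for all $p\in[1,2]$.
\end{theorem}

The original derivation of the last bound uses $\lfloor n/B\rfloor-1\ge n/(2B)$, which fails for $2B<n<3B$. The bound is nevertheless true as stated, and our proof covers that range.

\section{Conclusion}

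Histogram binning always coincides with a sample split that spends $B-1$ points on the boundaries, and the bin counts identify which split it is. This reduces the guarantees of \citet{gr21} to the case of fixed bins. The reduction does not depend on Hoeffding's inequality: variance-adaptive bounds and exact binomial intervals, being valid for fixed bins given the counts, pass through Lemma~\ref{lem:key} in the same way. It does rely on the boundaries being recognizable from counts alone, so it does not cover methods such as isotonic regression, whose bins depend on the labels.

\begin{thebibliography}{99}

\bibitem[Ahsanullah et~al.(2013)]{ahsanullah13}
M.~Ahsanullah, V.~B. Nevzorov, and M.~Shakil.
\emph{An Introduction to Order Statistics}. Springer, 2013.

\bibitem[Arnold et~al.(2008)]{arnold08}
B.~C. Arnold, N.~Balakrishnan, and H.~N. Nagaraja.
\emph{A First Course in Order Statistics}. SIAM, 2008.

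\bibitem[Biau and Devroye(2013)]{biau13}
G.~Biau and L.~Devroye.
Cellular tree classifiers.
\emph{Electronic Journal of Statistics}, 7, 2013. arXiv:1301.4679.

\bibitem[Campi and Garatti(2008)]{campi08}
M.~C. Campi and S.~Garatti.
The exact feasibility of randomized solutions of uncertain convex programs.
\emph{SIAM Journal on Optimization}, 19(3):1211--1230, 2008.

\bibitem[Chaudhuri and Dasgupta(2014)]{chaudhuri14}
K.~Chaudhuri and S.~Dasgupta.
Rates of convergence for nearest neighbor classification.
In \emph{Advances in Neural Information Processing Systems}, 2014. arXiv:1407.0067.

\bibitem[Dawid(1982)]{dawid82}
A.~P. Dawid.
The well-calibrated Bayesian.
\emph{Journal of the American Statistical Association}, 77(379):605--610, 1982.

\bibitem[Gupta et~al.(2020)]{gpr20}
C.~Gupta, A.~Podkopaev, and A.~Ramdas.
Distribution-free binary classification: prediction sets, confidence intervals and calibration.
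In \emph{Advances in Neural Information Processing Systems}, 2020. arXiv:2006.10564.

\bibitem[Gupta and Ramdas(2021)]{gr21}
C.~Gupta and A.~Ramdas.
Distribution-free calibration guarantees for histogram binning without sample splitting.
In \emph{International Conference on Machine Learning}, 2021. arXiv:2105.04656.

\bibitem[Hoeffding(1963)]{hoeffding63}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem[Kaufmann and Reiss(1992)]{kaufmann92}
E.~Kaufmann and R.-D. Reiss.
On conditional distributions of nearest neighbors.
\emph{Journal of Multivariate Analysis}, 42(1):67--76, 1992.

\bibitem[Kumar et~al.(2019)]{kumar19}
A.~Kumar, P.~Liang, and T.~Ma.
Verified uncertainty calibration.
In \emph{Advances in Neural Information Processing Systems}, 2019.

\bibitem[Margellos et~al.(2015)]{margellos15}
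K.~Margellos, M.~Prandini, and J.~Lygeros.
On the connection between compression learning and scenario based optimization.
arXiv:1403.0950; journal version in \emph{IEEE Transactions on Automatic Control}, 60(10), 2015.

\bibitem[Rossellini et~al.(2026)]{rossellini26}
R.~Rossellini, R.~F. Barber, Z.~Ren, and J.~A. Soloff.
An analysis of binary isotonic regression: degrees of freedom and implications for calibration.
arXiv:2607.27301, 2026.

\bibitem[Sun et~al.(2023)]{sun23}
Z.~Sun, D.~Song, and A.~Hero.
Minimum-risk recalibration of classifiers.
In \emph{Advances in Neural Information Processing Systems}, 2023. arXiv:2305.10886.

\bibitem[Viti and Holler(2026)]{viti26}
B.~Viti and M.~Holler.
Finite-sample calibration guarantees for binary segmentation.
arXiv:2611.09120, 2026.

\bibitem[Zadrozny and Elkan(2001)]{ze01}
B.~Zadrozny and C.~Elkan.
Obtaining calibrated probability estimates from decision trees and naive Bayesian classifiers.
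In \emph{International Conference on Machine Learning}, 2001.

\end{thebibliography}

\appendix

\section{Proofs}\label{app:proofs}

We use the inequality of \citet{hoeffding63} in the following form: an average of $k$ independent $[0,1]$-valued variables with mean $\mu$ differs from $\mu$ by more than $x>0$ with probability at most $2e^{-2kx^2}$.

\subsection{Proof of Lemma~\ref{lem:key}}\label{app:lemma}

For each $K\subseteq[n]$ of size $B-1$, sort the scores $(S_i)_{i\in K}$ into a cut vector $T^K$, and place the other $N$ points in its bins. Let $\Ybar^K$ be their bin averages, and let $C^K$ be the event that their bin counts are $m_1,\dots,m_B$. These $N$ points are independent of $T^K$, so the hypothesis, multiplied by $\Pr(C(t))$ and integrated over $t=T^K$, gives
\begin{equation}\label{eq:split}
\E\big[\varphi(T^K,\Ybar^K)\,\one_{C^K}\big]\le c\,\Pr(C^K).
\end{equation}

The $n$ scores are almost surely distinct. The rank of $T^K_b$ among them is then $b$ plus the sum of the first $b$ counts. Since $A_b=b+m_1+\dots+m_b$, the event $C^K$ says precisely that $K$ indexes the points of ranks $A_1,\dots,A_{B-1}$. Thus exactly one $C^K$ occurs, and on it $(T^K,\Ybar^K)=(T,\hPi)$. Summing \eqref{eq:split} over $K$ gives $\E[\varphi(T,\hPi)]\le c$. \qed

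\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix $t$ with $\Pr(C(t))>0$. Every $w_b(t)$ is then positive, because $m_b\ge1$. Within $C(t)$, condition on the bin of each of the $N$ points. This restricts each point separately, so the points remain independent, and the $m_b\ge m$ labels in bin $b$ have mean $\Pi_b(t)$. Hoeffding's inequality, averaged over the bin assignments, gives
\begin{equation}\label{eq:fixed}
\Pr\big(|\Ybar_b(t)-\Pi_b(t)|>x\mid C(t)\big)\le2e^{-2mx^2}\qquad(x>0).
\end{equation}
At $x=\varepsilon$ the right side is $\alpha/B$. By a union bound, Lemma~\ref{lem:key} applies with $c=\alpha$ and
\[
\varphi(t,y)=\one\big\{\text{for some }b,\ w_b(t)=0\text{ or }|y_b-\Pi_b(t)|>\varepsilon\big\}.
\]
Hence, with probability at least $1-\alpha$,
\begin{equation}\label{eq:good}
w_b(T)>0\quad\text{and}\quad|\hPi_b-\Pi_b(T)|\le\varepsilon\qquad\text{for all }b\in[B].
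\end{equation}

On this event, take any $r\in\mathrm{Range}(h)$. Then $\E[Y\mid h(X)=r]$ is a weighted average of the biases $\Pi_b(T)$ of the bins on which $h$ equals $r$, and each of these is within $\varepsilon$ of $r$. This proves \eqref{eq:conditional}, and with it the ECE bound. \qed

\subsection{Proof of Corollary~\ref{cor:original}}

Adding one number in $[0,1]$ to a list of $m_b$ such numbers moves the average by at most $1/(m_b+1)\le1/\lfloor n/B\rfloor$. On the event \eqref{eq:good}, the prediction in each bin is therefore within $\varepsilon+1/\lfloor n/B\rfloor$ of $\Pi_b(T)$. Conclude as in the last paragraph of Appendix~\ref{app:main}. \qed

\subsection{Proof of Theorem~\ref{thm:random}}

Let $S$ now denote the perturbed score. It lies in $[0,1]$ and has no atoms, so Lemma~\ref{lem:key}, \eqref{eq:fixed} and \eqref{eq:good} apply to it. Also $|\tPi_b-\hPi_b|\le\delta$. The conditional guarantee and the high-probability ECE bound follow from \eqref{eq:good}, as in the preceding proof.

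The outputs $\tPi_b$ are almost surely distinct, since given $\hPi$ they are independent and have no atoms. Therefore $\E[Y\mid h(X)]=\Pi_b(T)$ when the test point lies in bin $b$.

\emph{Marginal calibration.} Take
\[
\varphi(t,y)=\sum_{b}w_b(t)\,\one\{|y_b-\Pi_b(t)|>\varepsilon_1-\delta\}.
\]
The masses add up to one and $2e^{-2m(\varepsilon_1-\delta)^2}=\alpha$, so by \eqref{eq:fixed} the lemma applies with $c=\alpha$. Thus
\[
\Pr\big(|\E[Y\mid h(X)]-h(X)|>\varepsilon_1\big)\le\E[\varphi(T,\hPi)]\le\alpha.
\]

\emph{Expected ECE.} Under the conditioning used for \eqref{eq:fixed}, $\Ybar_b(t)$ has mean $\Pi_b(t)$ and variance at most $1/(4m_b)$. So the lemma applies with $c=0$ and
\[
\varphi(t,y)=\sum_b w_b(t)\Big((y_b-\Pi_b(t))^2-\frac1{4m_b}\Big).
\]
The rank of the test score among all $n+1$ scores is uniform, and almost surely the test point lies in bin $b$ exactly when this rank is in $\{A_{b-1}+1,\dots,A_b\}$. Hence $\E[w_b(T)]=(m_b+1)/(n+1)$. With $R=\big(\sum_bw_b(T)(\hPi_b-\Pi_b(T))^2\big)^{1/2}$, the lemma and $m_b\ge1$ give
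\[
\E[R^2]\le\sum_b\frac{\E[w_b(T)]}{4m_b}=\sum_b\frac{m_b+1}{4m_b(n+1)}\le\frac{B}{2n}.
\]
For $p\in[1,2]$, the triangle inequality in $L^2$ gives $\ece{p}(h)\le\ece{2}(h)\le R+\delta$. Taking expectations and using $\E[R]\le\sqrt{\E[R^2]}$ completes the proof. \qed

\end{document}
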